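# Independence Breaks the Misspecification Barrier in Bayesian Optimization with Knowledge Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian optimization (BO) of a target $f=g+\delta$, where $g$ is a source function and the difference $\delta$ is an independent Gaussian process. The source is known only through an estimate $\hat g$, so the model of the target is misspecified by $\epsilon=\|g-\hat g\|_\infty$. For general kernels, known regret bounds multiply $\epsilon T$ by $\sqrt{\gamma_T}$, where $\gamma_T$ is the information gain of $\delta$, and this factor is necessary in the worst case. We prove that independence removes it. For every kernel, source function and estimate, a damped Thompson sampler has expected regret $\tilde{\mathcal O}(\epsilon T+\sqrt{T\gamma_T})$ without knowing $\epsilon$. A second sampler, which learns only from differences of paired queries, brings the average regret down to the optimal level $2\epsilon$. For a linear kernel on the $d$-dimensional hypercube it needs $\mathrm{poly}(d)$ queries. Under the same prior, exponentially many are necessary if the error may depend on $\delta$.

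## 1 INTRODUCTION

When evaluations are expensive, as in hyperparameter tuning or molecular screening, one would like to reuse what was learned on a related task. Lin, Zhao, Kolar and Liu (2025) formalize this by writing the target as $f=g+\delta$, with $g$ and $\delta$ independent Gaussian processes (GPs). Their algorithm, DeltaBO, fits the source from $N$ samples, freezes the fit $\hat g$, and spends its $T$ target queries on learning $\delta$. They state a regret bound of order $\sqrt{T(T\gamma_{g,N}/N+\gamma_T)}$, where $\gamma_{g,N}$ and $\gamma_T$ are the information gains of $g$ and $\delta$. It expresses an appealing principle: pay once per round for the error of the source model, and otherwise pay only for the difference.

This principle faces a well-known obstacle. The error $g-\hat g$ is a fixed function. Repeated queries do not average it out, and regression can magnify it. In a $d$-dimensional linear model, an error of size $\epsilon$ can force regret of about $\epsilon\sqrt d$ per round, and reaching $O(\epsilon)$ can take exponentially many queries (Du et al., 2020; Lattimore et al., 2020). If the error is Gaussian with known covariance, it can be modeled jointly with $\delta$. A simulator, a neural network or a GP with the wrong kernel comes with no such description. Can an arbitrary source model be transferred without amplifying its error?

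We show that it can. The lower bounds tailor the error to conceal the optimum of the unknown function. In the transfer model, the error is fixed before $\delta$ is drawn, and this alone is enough.

**Table 1.** Regret bounds with model error $\epsilon$. The first three rows are worst-case bounds. The last three are Bayesian.

| Method | Regret | Kernel | Error |
|---|---|---|---|
| Lattimore et al. (2020) | $\tilde{\mathcal O}(\epsilon T\sqrt d+\sqrt{Td})$ | linear | arbitrary |
| Bogunovic and Krause (2021) | $\tilde{\mathcal O}(\epsilon T\sqrt{\gamma_T}+\gamma_T\sqrt T)$ | any | arbitrary |
| Maran and Szepesvári (2026) | $\tilde{\mathcal O}(\epsilon T+\sqrt{T\gamma_T})$ | locally regular | arbitrary |
| DeltaBO, as stated | $\tilde{\mathcal O}(\epsilon T+\sqrt{T\gamma_T})$ | any | GP posterior error |
| **DampedTS** | $\tilde{\mathcal O}(\epsilon T+\sqrt{T\gamma_T})$ | any | arbitrary, independent of $\delta$ |
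| **PairedTS** | $(2\epsilon+4\alpha)T$ for $T\ge\mathrm{poly}(\gamma_T,\log K,1/\alpha)$ | any | arbitrary, independent of $\delta$ |

**Contributions.**

- We prove the bound $\tilde{\mathcal O}(\epsilon T+\sqrt{T\gamma_T})$ with no model for the source or its error. The constants are universal, so they hide no dependence on the kernel or the dimension (Theorem 1).
- We show that polynomially many queries suffice to compete with an oracle that is told $\delta$. This gives average regret close to $2\epsilon$, and the constant 2 is optimal (Theorem 2).
- We show that both results fail without independence, even under a Gaussian prior (Theorem 3). We also show that the acquisition rule of DeltaBO amplifies an independent error (Proposition 1).

**Technical novelties.**

- Under independence, the true posterior is a translate of the learner's posterior. We never bound this translation uniformly. We track the true value of the learner's sampling rule, which starts at the oracle's value, and design updates that almost preserve it.
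- Releasing a small fraction of each batch makes old bias decay at the same rate in every direction. Only the newest bias then has a cost, and only through its mean square under the current query distribution.
- If two points are drawn from the same softened posterior sample, a GP update on their difference turns the bias into an ascent direction for that value.

**Notations.** The domain $\mathcal D$ has $K\ge3$ points, and functions on it are vectors in $\mathbb R^K$. For a distribution $q$, let $\|u\|_q^2=\sum_xq(x)u(x)^2$. For a covariance $\Sigma$ and $u$ in its range, let $\|u\|_\Sigma^2=u^\top\Sigma^\dagger u$. We write $\mathrm{Ent}$ for Shannon entropy and $L=\log(KT)$. The letter $C$ denotes universal constants, and $\tilde{\mathcal O}$ hides powers of $L$.

## 2 RELATED WORK

**Without theoretical guarantees.** Practical transfer methods include multi-task GPs (Swersky et al., 2013) and ensembles of frozen source surrogates (Feurer et al., 2018). Bai et al. (2023) give a survey.

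**With theoretical guarantees.** Shilton et al. (2017) and Poloczek et al. (2017) use additive discrepancy models. Our setting comes from Lin et al. (2025), but we do not use their results. Their analysis treats the source errors at different queries as independent noise, and their Lemma 4 implicitly needs the source design to cover $\mathcal D$. For a Gaussian error with known covariance and variances at most $\epsilon^2$, their rate does follow by running GP-UCB (Srinivas et al., 2010) on the joint model, whose information gain is at most $\gamma_T+T\epsilon^2/2$.

For unmodeled errors, the closest results are those in Table 1. Maran and Szepesvári (2026) avoid amplification by splitting a domain of fixed dimension into small cells, under local conditions on the kernel. The linear lower bounds rule out a worst-case result of this kind that holds uniformly over kernels. Simchowitz et al. (2021) bound the cost of a wrong prior through total variation distance, which here can equal one for arbitrarily small $\epsilon$.

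Several of our ingredients have precedents.

- The function $F$ below is a perturbed-leader potential (Abernethy et al., 2014).
- Gradual release of Gaussian information is the idea behind stochastic localization (Eldan, 2013) and data fission (Leiner et al., 2025).
- The link between regression and natural policy gradients is due to Kakade (2001). Gao et al. (2024) use it with paired reward differences.
- Charging regret to information follows Russo and Van Roy (2016).

## 3 PRELIMINARIES

### 3.1 Bayesian Optimization

In round $t$ the learner queries $x_t\in\mathcal D$ and observes $f(x_t)$ plus independent $\mathcal N(0,1)$ noise. Its regret is
$$R_T=\sum_{t=1}^T\big(\max f-f(x_t)\big).$$
A uniformly chosen query has expected simple regret $\mathbb ER_T/T$. The information gain of a kernel $k$ is $\gamma_T=\max_{X\in\mathcal D^T}\frac12\log\det(I+k_{XX})$. For a linear kernel on the unit ball of $\mathbb R^d$, it is at most $\frac d2\log(1+T)$.

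### 3.2 Softmax Thompson Sampling

Fix a temperature $\eta>0$, and let $p(z)$ be the distribution proportional to $\exp(z(x)/\eta)$. For $Z\sim\mathcal N(0,\Sigma)$, define
$$F(m,\Sigma)=\eta\,\mathbb E\log\sum_x\exp\frac{m(x)+Z(x)}\eta,\qquad q(m,\Sigma)=\nabla_mF=\mathbb E\,p(m+Z).$$
To sample from $q(m,\Sigma)$, one draws a function from $\mathcal N(m,\Sigma)$ and then a point from its softmax.

### 3.3 Problem Setup

**Assumption 1 (Independent difference).** The target is $f=g+\delta$, where $\delta\sim\mathcal{GP}(0,k)$ for a known kernel $k\neq0$ with $k(x,x)\le1$. The learner is given a function $\hat g$. The pair $(g,\hat g)$ is independent of $\delta$ and of the target noise.

The model of Lin et al. satisfies this assumption, however the source data are collected and fitted. We condition on $(g,\hat g)$ and write
$$e=g-\hat g,\qquad \epsilon=\|e\|_\infty.$$
Thus $e$ is an arbitrary fixed function, unknown to the learner. Other known noise and kernel scales reduce to ours by rescaling and adding noise.

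## 4 THE ALGORITHMS

DampedTS uses the parameters
$$h=\frac1{100L\log T},\qquad \kappa=L\sqrt{\frac{\log T}{T\gamma_T}},\qquad b_j=(1-h)^{-j},\qquad n_j=\lceil b_j\rceil .$$
It keeps a mean $\hat\mu_j$, a covariance $\Sigma_j$ and a score $m_j$. We write $\lambda_j=\kappa b_j\operatorname{diag}\Sigma_j\in\mathbb R^K$ for a penalty on high-variance points.

**Algorithm 1 (DampedTS).** Set $\hat\mu_0=m_0=\hat g$ and $\Sigma_0=k$. For $j=0,1,\dots$, stopping once $T$ queries have been made:

1. Query $n_j$ independent points from $q_j=q(m_j,\Sigma_j)$.
2. From this batch and the prior $\mathcal N(\hat\mu_j,\Sigma_j)$, compute the usual GP posterior $\mathcal N(\hat\mu_j^+,\Sigma_j^+)$.
3. Draw $W\sim\mathcal N(0,\Sigma_j-\Sigma_j^+)$ and set
$$\hat\xi_j=h(\hat\mu_j^+-\hat\mu_j)+\sqrt{h(1-h)}\,W,\qquad \hat\mu_{j+1}=\hat\mu_j+\hat\xi_j,\qquad \Sigma_{j+1}=(1-h)\Sigma_j+h\Sigma_j^+.$$
4. Set $\tilde m=m_j+\hat\xi_j+h(\hat\mu_j-\lambda_{j+1}-m_j)$.
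5. Set $m_{j+1}=\tilde m-c$, where $c\in[0,\infty)^K$ minimizes
$$F(\tilde m-c,\Sigma_{j+1})+\sum_xq_j(x)\Big(2c(x)+\frac{c(x)^2}{4T}\Big).$$

Step 3 releases a fraction $h$ of the batch's variance reduction. Step 5 discourages any query probability from more than doubling. Its objective is strictly convex and coercive, and its optimality condition is
$$c(x)=2T\big(q_{j+1}(x)/q_j(x)-2\big)_+.\tag{1}$$

**Algorithm 2 (PairedTS).** Fix $v\ge8$ and an even $T$. Set $m_0=\hat g$ and $\Sigma_0=k$. For $i=0,\dots,T/2-1$:

1. Draw one $Z\sim\mathcal N(0,\Sigma_i)$. Query two independent points $x,x'\sim p(m_i+Z)$, and observe $y,y'$.
2. Let $\ell_i=\mathbf 1_x-\mathbf 1_{x'}$ and $s_i^2=\ell_i^\top\Sigma_i\ell_i\le4$. Let $z_i$ be $y-y'$ plus independent $\mathcal N(0,v-2-s_i^2)$ noise.
3. Set $m_{i+1}=m_i+\Sigma_i\ell_i(z_i-\ell_i^\top m_i)/v$ and $\Sigma_{i+1}=\Sigma_i-\Sigma_i\ell_i\ell_i^\top\Sigma_i/v$.

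PairedTS needs only Gaussian sampling and rank-one updates. For DampedTS we assume that Step 5 is solved exactly and make no claim about running time.

## 5 THEORETICAL ANALYSIS

### 5.1 Regret Analysis

**Theorem 1 (Regret of DampedTS).** Under Assumption 1, for $T\ge\max\{3,\log K\}$ and any $\eta>0$,
$$\mathbb ER_T\le2\epsilon T+\eta T\log K+C\left[T\min\Big\{\epsilon L\log^2T,\ \frac{\epsilon^2\log T}\eta\Big\}+L\sqrt{T\gamma_T\log^3T}+\epsilon^2\log T+1\right].$$

The proof is in Appendix A. Averaging over $(g,\hat g)$ and substituting $\eta$ gives the transfer guarantee.

**Corollary 1.** Suppose any procedure applied to $N$ source samples returns $\hat g$ with $\mathbb E\|g-\hat g\|_\infty^2\le\epsilon_N^2$, where $0<\epsilon_N\le1$. With $\eta=\epsilon_N\sqrt{\log T/\log K}$,
$$\mathbb ER_T\le C\Big[\epsilon_NT\sqrt{\log K\log T}+L\sqrt{T\gamma_T\log^3T}+1\Big].$$
With $\eta=1/(T\log K)$, which needs no knowledge of $\epsilon_N$, the same bound holds with first term $\epsilon_NTL\log^2T$.

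When $\epsilon_N^2=\tilde{\mathcal O}(\gamma_{g,N}/N)$, this is the rate sought by Lin et al. The next theorem removes even the logarithms that multiply $\epsilon$. This matters in high dimension, where $\log K$ can be as large as $d$.

**Theorem 2 (Regret of PairedTS).** Let Assumption 1 hold and $\eta\log K\le1$. Set
$$B=\|g\|_\infty+\sqrt{\log K},\qquad \mathcal E=\eta T\log K+\frac{2v\gamma_T}\eta+\frac{CB\epsilon^2T^2}{v^2}.$$
Let $x^\circ\sim p(\hat g+\delta)$ be the choice of an oracle that knows $\delta$. Then
$$\mathbb E\sum_{t=1}^T\big(f(x^\circ)-f(x_t)\big)\le\mathcal E\qquad\text{and}\qquad\mathbb ER_T\le2\epsilon T+\mathcal E.$$
In particular, for $\alpha\in(0,1)$, the choices $\eta=\alpha/\log K$ and $v=\alpha^2T/(\gamma_T\log K)$ give $\mathbb ER_T/T\le2\epsilon+4\alpha$ whenever
$$T\ge C\Big(\frac{\gamma_T\log K}{\alpha^2}+\frac{B\epsilon^2\gamma_T^2\log^2K}{\alpha^5}\Big).$$

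*Remark.* The constant 2 is optimal. Take $k\equiv1$ and $\hat g=0$, and let $g$ equal $\epsilon$ at a uniformly random point and $-\epsilon$ elsewhere. Any algorithm queries that point with probability at most $T/K$, so $\mathbb ER_T\ge2\epsilon T(1-T/K)$.

### 5.2 Lower Bounds

A Gaussian prior alone does not explain these results. The following theorem adapts the hidden-optimum constructions of Du et al. (2020) and Lattimore et al. (2020).

**Theorem 3 (Independence is necessary).** Let $\delta(x)=\theta^\top x$ with $\theta\sim\mathcal N(0,I_d)$, and allow $g$ to depend on $\delta$.

(a) Let $\mathcal D=\{\pm1/d\}^d$, $\hat g=0$ and $\epsilon\le1/10$. There is a $g$ with $\|g\|_\infty\le\epsilon$ for which every algorithm has $\mathbb ER_T\ge T/2$ whenever $T\le\exp(d\epsilon^2/2)/200$.

(b) Let $d$ be large and $T=d^2$. There are a set of $4T+1$ points in the unit ball, a deterministic $\hat g$, and a $g$ with $\|g-\hat g\|_\infty\le C\log d/\sqrt d$ for which every algorithm has $\mathbb ER_T\ge T/(C\sqrt{\log d})$.

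With an independent error of the same size, Theorem 2 achieves average regret $2\epsilon+4\alpha$ in (a) after $\mathrm{poly}(d,1/\alpha)$ queries. In (b), Theorem 1 achieves regret $\tilde{\mathcal O}(T/\sqrt d)$.

The algorithm matters too. With source standard deviation $\epsilon$, the acquisition rule of DeltaBO maximizes
$$\hat g(x)+\hat\delta(x)+\sqrt{\beta_t\big(\epsilon^2+\hat s^2(x)\big)},\qquad\beta_t=2\log\frac{Kt^2\pi^2}{6\rho}.\tag{2}$$
Here $\hat\delta$ and $\hat s^2$ are the posterior mean and variance computed from the prior $\mathcal{GP}(0,k)$ and the residuals $y-\hat g(x)$, using noise variance $1+\epsilon^2$.

**Proposition 1.** Let $d$ be large, $T=d^2$ and $\rho=d^{-3}$. There is a $d$-dimensional linear instance of Assumption 1, with $K=d+1$ and $\epsilon=C\sqrt{\log d/d}$, on which rule (2) has $\mathbb ER_T\ge0.9\,T$.

DampedTS has regret $\tilde{\mathcal O}(T/\sqrt d)$ on the same instance.

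### 5.3 Guidelines for Practice

Up to logarithms, a source model with error $\sqrt{\gamma_T/T}$ gives the same guarantee as an exact one. The worst-case bounds for general kernels ask for error about $1/\sqrt T$ to match that guarantee. When $\epsilon_N^2$ scales as $1/N$, our results therefore reduce the required amount of source data by a factor of about $\gamma_T$. Proposition 1 shows that adding the source variance to the noise variance does not secure this gain.

## 6 CONCLUSION

If the difference between two tasks is a GP independent of the source, any source model can be transferred without polynomial amplification of its error. Our bounds hold in expectation, on finite domains, with a known kernel for $\delta$ and Gaussian noise. The rate $\sqrt{T\gamma_T}$ and the constant 2 are obtained by different algorithms. Whether one algorithm attains $2\epsilon T+\tilde{\mathcal O}(\sqrt{T\gamma_T})$ for every kernel remains open.

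# Supplementary Materials

## A Proof for Theorem 1

Both upper bounds use the potential
$$\Phi(m;\mu,\Sigma)=\mathbb E\big[\langle p(m+Z),\mu+Z\rangle+\eta\,\mathrm{Ent}\,p(m+Z)\big]=F(m,\Sigma)+\langle q(m,\Sigma),\mu-m\rangle,\tag{3}$$
where $Z\sim\mathcal N(0,\Sigma)$. It is the regularized reward of a learner who will eventually see $Z$, but who uses $m$ in place of the true mean $\mu$.

### A.1 Auxiliary Lemmas

**Lemma 1.** (i) If $\xi\sim\mathcal N(0,S)$ with $S\preceq\Sigma$, then $\mathbb E\,\Phi(m+\xi;\mu+\xi,\Sigma-S)=\Phi(m;\mu,\Sigma)$.

(ii) Let $p=p(m+Z)$ and $p'=p(m'+Z)$ have means $q$ and $q'$. Then
$$\Phi(m';\mu,\Sigma)-\Phi(m;\mu,\Sigma)=\langle q'-q,\mu-m\rangle-\eta\,\mathbb E\,\mathrm{KL}(p'\|p),$$
$$\langle q'-q,m'-m\rangle=\eta\,\mathbb E\big[\mathrm{KL}(p'\|p)+\mathrm{KL}(p\|p')\big].$$

*Proof.* For (i), write $Z$ as $\xi$ plus an independent $\mathcal N(0,\Sigma-S)$ vector. For (ii), the definition of the softmax gives
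$$\eta\,\mathbb E\,\mathrm{KL}(p'\|p)=\langle q',m'-m\rangle-F(m',\Sigma)+F(m,\Sigma).$$
Substituting in (3) gives the first identity. Adding the same equation with $m$ and $m'$ exchanged gives the second. ∎

Let $f_0=\hat g+\delta=f-e$. Let $X_j$ list the points of batch $j$, and let $\mathcal F_j$ be generated by $(X_i,\hat\xi_i)_{i<j}$. The state $(\hat\mu_j,\Sigma_j,m_j)$ is $\mathcal F_j$-measurable, and every $\Sigma_j\preceq k$ has the same range as $k$. Statements about updates refer to completed batches, so $n_j\le T$.

Define $U_0=0$ and $U_{j+1}=(1-h)U_j+hu_j$, where
$$u_j=\operatorname*{arg\,min}_{\phi\in\operatorname{range}k}\Big\{\|\phi-U_j\|_{\Sigma_j}^2+\sum_{x\in X_j}\big(\phi(x)-e(x)\big)^2\Big\}.\tag{4}$$
Because $e$ is fixed, $u_j$ is determined by $(\mathcal F_j,X_j)$. This is where independence enters.

**Lemma 2 (The true posterior is a translate).** Let $\mu_j=\hat\mu_j-U_j$. Given $\mathcal F_j$, we have $f_0\sim\mathcal N(\mu_j,\Sigma_j)$. Moreover,
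$$\hat\xi_j=\xi_j+h(u_j-U_j),\qquad\mu_{j+1}=\mu_j+\xi_j,$$
where $\xi_j\sim\mathcal N(0,\Sigma_j-\Sigma_{j+1})$ given $(\mathcal F_j,X_j)$.

*Proof.* We use induction on $j$. Condition on $\mathcal F_j$ and on $X=X_j$, which is conditionally independent of $f_0$. Let $y$ be the observations, $A=(\Sigma_j)_{\cdot X}\big((\Sigma_j)_{XX}+I\big)^{-1}$ and $S=\Sigma_j-\Sigma_j^+$.

The vector $\Xi=A\big(y-e(X)-\mu_j(X)\big)$ is centered and jointly Gaussian with $f_0$, and $\operatorname{Cov}\Xi=\operatorname{Cov}(f_0,\Xi)=S$. The solution of (4) is $u_j=U_j+A(e-U_j)(X)$. Hence $\hat\mu_j^+-\hat\mu_j=\Xi+u_j-U_j$.

Put $\xi_j=h\Xi+\sqrt{h(1-h)}W$. The two displayed identities follow, and
$$\operatorname{Cov}\xi_j=\operatorname{Cov}(f_0,\xi_j)=hS=\Sigma_j-\Sigma_{j+1}.$$
So $f_0-\mu_j-\xi_j$ is independent of $\xi_j$ and has covariance $\Sigma_{j+1}$. Under our conditioning $\hat\xi_j-\xi_j$ is constant, so observing $\hat\xi_j$ is equivalent to observing $\xi_j$. ∎

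**Lemma 3 (One batch).** We have $\mathbb E\|u_j\|_{q_j}^2\le20\epsilon^2$ and $\mathbb E\langle q_j,\operatorname{diag}\Sigma_j^+\rangle\le3\gamma_T/n_j$.

*Proof.* By (4), $(u_j,u_j(X_j))$ is the orthogonal projection of $(U_j,e(X_j))$ onto the subspace of pairs $(\phi,\phi(X_j))$. Therefore
$$\|u_j\|_{\Sigma_j^+}^2=\|u_j\|_{\Sigma_j}^2+|u_j(X_j)|^2\le\|U_j\|_{\Sigma_j}^2+n_j\epsilon^2.$$
The map $(U,\Sigma)\mapsto\|U\|_\Sigma^2$ is jointly convex, so $\|U_{j+1}\|_{\Sigma_{j+1}}^2\le\|U_j\|_{\Sigma_j}^2+hn_j\epsilon^2$. Since $n_i\le2b_i$ and $h\sum_{i<j}b_i\le b_j$, this gives $\|U_j\|_{\Sigma_j}^2\le2n_j\epsilon^2$.

We now use a leave-one-out argument, conditionally on $\mathcal F_j$. Draw one more point $x_0\sim q_j$, and let $\tilde u$ solve (4) with all $n_j+1$ points. Comparison with $\phi=0$ shows that the squared residuals of $\tilde u$ sum to at most $\|U_j\|^2_{\Sigma_j}+(n_j+1)\epsilon^2$. By exchangeability, $\mathbb E(\tilde u-e)(x_0)^2\le3\epsilon^2$. The rank-one update formula gives
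$$(u_j-e)(x_0)=\big(1+\Sigma_j^+(x_0,x_0)\big)(\tilde u-e)(x_0),$$
and the factor is at most 2. So $\mathbb E\|u_j-e\|_{q_j}^2\le12\epsilon^2$. The first claim follows because $(1+\sqrt{12})^2<20$.

For the second claim, let $\sigma_i^2$ be the posterior variance after the first $i$ points $x_1,\dots,x_i$ of the batch. Variances decrease and the points are i.i.d., so
$$n_j\,\mathbb E\sigma_{n_j}^2(x_0)\le\mathbb E\sum_{i=1}^{n_j}\sigma_{i-1}^2(x_i)\le\frac{\mathbb E\log\det\big(I+(\Sigma_j)_{X_jX_j}\big)}{\log2}\le3\gamma_T.\qquad∎$$

For the next two lemmas, fix $j$ and write
$$q=q_j,\quad q'=q_{j+1},\quad\bar m=m_j+\xi_j,\quad\bar q=q(\bar m,\Sigma_{j+1}),\quad P(a)=\sum_x\frac{(a(x)-2q(x))_+^2}{q(x)}.$$
Thus $\bar q$ is the distribution that the true innovation $\xi_j$ alone would produce.

**Lemma 4 (Unbiased steps rarely double a probability).** We have $\mathbb EP(\bar q)\le4T^{-5}$.

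*Proof.* We use Gaussian hypercontractivity (Nelson, 1973). For independent standard Gaussian vectors $G,G'$ and $r\ge1$, it states that
$$\big\|\mathbb E[\varphi(\sqrt h\,G+\sqrt{1-h}\,G')\mid G]\big\|_{L^r}\le\|\varphi(G)\|_{L^{1+h(r-1)}}.$$
Condition on $(\mathcal F_j,X_j)$. Since $\operatorname{Cov}\xi_j\preceq h\Sigma_j$, we can write $Z\sim\mathcal N(0,\Sigma_j)$ as an independent sum $\xi_j+\xi'+Z'$ with $\xi_j+\xi'\sim\mathcal N(0,h\Sigma_j)$.

The variable $p(m_j+Z)(x)$ lies in $[0,1]$ and has mean $q(x)$. Its conditional mean given $\xi_j$ is $\bar q(x)$. Conditional Jensen and hypercontractivity give
$$\mathbb E\,\bar q(x)^r\le q(x)^{r/(1+h(r-1))}\le q(x)^{r-hr^2}.$$
Take $r=10\log T$, so that $hr^2=\log T/L\le1$. Using $(t-2)_+^2\le2^{2-r}t^r$ for $t\ge0$, and then concavity,
$$\mathbb EP(\bar q)\le2^{2-r}\sum_xq(x)^{1-hr^2}\le2^{2-r}K^{hr^2}\le2^{2-r}T\le4T^{-5}.\qquad∎$$

**Lemma 5 (Only the newest bias has a cost).** Let $\nu=\mu_{j+1}-\lambda_{j+1}$ and $u=u_j$. Then $D=\Phi(m_{j+1};\nu,\Sigma_{j+1})-\Phi(\bar m;\nu,\Sigma_{j+1})$ satisfies
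$$D\ge-\min\Big\{2\|u\|_q,\ \frac{2h\|u\|_q^2}\eta\Big\}-\frac{h\|u\|_q^2}{2T}-\frac{2T}hP(\bar q).$$

*Proof.* Substitute Lemma 2 into Steps 4 and 5. The old bias $U_j$ cancels, leaving
$$m_{j+1}-\bar m=h(\nu-\bar m+u)-c.$$
Solve for $\nu-\bar m$ and apply both identities of Lemma 1(ii), writing $\bar p,p'$ for the softmax distributions at $\bar m$ and $m_{j+1}$. Since $h\le1$,
$$D\ge\frac\eta h\,\mathbb E_Z\mathrm{KL}(\bar p\|p')+\frac1h\langle q'-\bar q,c\rangle-\langle q'-\bar q,u\rangle.\tag{5}$$

We bound the three terms in turn. Let $\mathsf H^2=\sum_x\big(\sqrt{q'(x)}-\sqrt{\bar q(x)}\big)^2$. By joint convexity of KL,
$$\mathbb E_Z\mathrm{KL}(\bar p\|p')\ge\mathrm{KL}(\bar q\|q')\ge\mathsf H^2.$$
By (1), $c=T\nabla P(q')$. Since $P$ is convex,
$$\langle q'-\bar q,c\rangle\ge T\big(P(q')-P(\bar q)\big).$$
For the last term, split each of $q'$ and $\bar q$ as $a=\min(a,2q)+(a-2q)_+$. Pointwise,
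$$|\min(q',2q)-\min(\bar q,2q)|\le\min\big\{2q,\ \sqrt{8q}\,\big|\sqrt{q'}-\sqrt{\bar q}\big|\big\}.$$
Cauchy–Schwarz then gives
$$\langle q'-\bar q,u\rangle\le\|u\|_q\Big(\min\{2,\sqrt8\,\mathsf H\}+\sqrt{P(q')}+\sqrt{P(\bar q)}\Big).$$
Insert these bounds in (5). The claim follows from
$$\sqrt8\,\mathsf H\|u\|_q\le\frac\eta h\mathsf H^2+\frac{2h}\eta\|u\|_q^2\qquad\text{and}\qquad\|u\|_q\sqrt P\le\frac ThP+\frac h{4T}\|u\|_q^2.\qquad∎$$

### A.2 Main Proof

Let $V=\mathbb E\max f_0$ and $\Phi_j=\Phi(m_j;\mu_j-\lambda_j,\Sigma_j)$. Since $b_j\ge\exp(hj)$, the number of batches is $J\le2\log T/h$.

**The potential stays high.** We have $F(\hat g,k)\ge V$ and $k(x,x)\le3\gamma_T$, so $\Phi_0\ge V-3\kappa\gamma_T$.

The penalty $\lambda_{j+1}$ is determined by $(\mathcal F_j,X_j)$. Lemmas 1(i) and 2 therefore give
$$\mathbb E\,\Phi(\bar m;\nu,\Sigma_{j+1})=\mathbb E\,\Phi(m_j;\mu_j-\lambda_{j+1},\Sigma_j)=\mathbb E\Phi_j-\mathbb E\langle q_j,\lambda_{j+1}-\lambda_j\rangle.$$
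Here $\lambda_{j+1}-\lambda_j=\kappa hb_{j+1}\operatorname{diag}\Sigma_j^+$ and $b_{j+1}\le2n_j$. By Lemma 3, the subtracted term is at most $6\kappa h\gamma_T$. Combining this with Lemmas 3–5 yields $\mathbb E\Phi_j\ge V-\Lambda$ for all $j<J$, where
$$\Lambda=3\kappa\gamma_T+J\Big[6\kappa h\gamma_T+\min\Big\{9\epsilon,\frac{40h\epsilon^2}\eta\Big\}+\frac{10h\epsilon^2}T+\frac8{hT^4}\Big].$$

**The reward is close to the potential.** For $a>0$ and $Z\sim\mathcal N(0,\Sigma)$, Jensen's inequality gives
$$\mathbb E\max_x\big(Z(x)-a\Sigma(x,x)\big)\le\frac1{2a}\log\sum_x\mathbb E\exp\big(2aZ(x)-2a^2\Sigma(x,x)\big)=\frac{\log K}{2a}.$$
Applying this in (3) with $a=\kappa b_j$, we get
$$\Phi_j\le\langle q_j,\mu_j\rangle+\frac{\log K}{2\kappa b_j}+\eta\log K.$$
By Lemma 2, each query $x$ in batch $j$ has $\mathbb Ef_0(x)=\mathbb E\langle q_j,\mu_j\rangle$.

**Conclusion.** Replacing $f_0$ by $f$ costs at most $2\epsilon$ per query. Since $n_j\le2b_j$,
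$$\mathbb ER_T\le2\epsilon T+\eta T\log K+T\Lambda+\frac{J\log K}\kappa.$$
We have $Jh\le2\log T$ and $J\le200L\log^2T$. The terms containing $\kappa$ are thus at most $CL\sqrt{T\gamma_T\log^3T}$. The term $8J/(hT^3)$ is at most $C$, because $L\le2T$. The remaining terms are those in the theorem. ∎

## B Additional Proofs

### B.1 Proof of Theorem 2

Let $\mathcal F_i$ be generated by the first $i$ query pairs and $z_0,\dots,z_{i-1}$. The variable $z_i$ is $\ell_i^\top f$ plus Gaussian noise of variance $\tau_i=v-s_i^2\ge v/2$. Since $f\sim\mathcal N(g,k)$, its posterior given $\mathcal F_i$ is $\mathcal N(\mu_i,\Sigma_i)$, where
$$\mu_0=g,\qquad\mu_{i+1}=\mu_i+\xi_i,\qquad\xi_i=\Sigma_i\ell_i(z_i-\ell_i^\top\mu_i)/v.$$
Given $\mathcal F_i$ and the pair, $\xi_i\sim\mathcal N(0,\Sigma_i-\Sigma_{i+1})$. Put
$$w_i=\mu_i-m_i,\qquad r_i=\ell_i^\top w_i,\qquad\Delta_i=\Sigma_i\ell_ir_i/v,\qquad\Phi_i=\Phi(m_i;\mu_i,\Sigma_i).$$
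Then $m_{i+1}=m_i+\xi_i+\Delta_i$, and Lemma 1(i) gives
$$\mathbb E\Phi_{i+1}=\mathbb E\,\Phi(m_i+\Delta_i;\mu_i,\Sigma_i).\tag{6}$$

**Step 1. The bias is an ascent direction.** Let $H_i=\nabla_m^2F(m_i,\Sigma_i)=\eta^{-1}\mathbb E_Z[\operatorname{diag}p-pp^\top]$, with $p=p(m_i+Z)$. By (3), the gradient of $\Phi$ in $m$ is $H_iw_i$. The two queries share the same $Z$, so $\mathbb E[\ell_i\ell_i^\top\mid\mathcal F_i]=2\eta H_i$. Consequently, whatever $e$ is,
$$\mathbb E\big[\langle H_iw_i,\Delta_i\rangle\mid\mathcal F_i\big]=\frac{2\eta}v\,(H_iw_i)^\top\Sigma_i(H_iw_i)\ge0.\tag{7}$$

**Step 2. Curvature.** If $s_i=0$, then $\Delta_i=0$. Otherwise let $\chi=\Sigma_i\ell_i/s_i$, so that $\|\chi\|_\infty\le1$ and $\Delta_i=(s_ir_i/v)\chi$. For a fresh $Z\sim\mathcal N(0,\Sigma_i)$, let $\zeta=\ell_i^\top Z/s_i$, which is standard normal.

Fix any $m$, and let $G$ be the integrand in (3) with $\mu=\mu_i$. The Gaussian shift formula gives
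$$\Phi(m+a\chi;\mu_i,\Sigma_i)=\mathbb E_Z\big[\big(G-a\langle p(m+Z),\chi\rangle\big)\exp(a\zeta-a^2/2)\big].$$
The second derivative at $a=0$ is $\mathbb E_Z[(\zeta^2-1)G]-2\mathbb E_Z[\zeta\langle p(m+Z),\chi\rangle]$. Since $|G|\le\|\mu_i+Z\|_\infty+1$, its absolute value is at most $2\sqrt{Y_i}+4$, where
$$Y_i=\mathbb E_Z\|\mu_i+Z\|_\infty^2=\mathbb E\big[\|f\|_\infty^2\mid\mathcal F_i\big].$$
This bound holds for every $m$. Taylor's theorem, together with (6), (7) and $s_i^2\le4$, yields
$$\mathbb E\Phi_{i+1}\ge\mathbb E\Phi_i-\frac4{v^2}\,\mathbb E\big[(\sqrt{Y_i}+2)\,r_i^2\big].\tag{8}$$

**Step 3. The residuals are small in total.** We use the standard telescoping identity for online ridge regression. Let $U_i=e-w_i$, so that $U_0=0$ and $U_{i+1}=U_i+\Delta_i$. The quadratic
$$\phi\mapsto\|\phi-U_i\|_{\Sigma_i}^2+\big(\ell_i^\top(\phi-e)\big)^2/\tau_i$$
has minimizer $U_{i+1}$, minimum $r_i^2/v$ and quadratic part $\|\phi\|_{\Sigma_{i+1}}^2$. Evaluating it at $\phi=0$ gives
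$$r_i^2/v+\|U_{i+1}\|_{\Sigma_{i+1}}^2=\|U_i\|_{\Sigma_i}^2+(\ell_i^\top e)^2/\tau_i.$$
Summing over $i$ gives $\sum_ir_i^2\le4\epsilon^2T$ on every path.

The process $Y_i$ is a nonnegative martingale. Integrating Doob's maximal inequality gives $\mathbb E\sup_i\sqrt{Y_i}\le2\sqrt{Y_0}\le CB$. By (8), for all $i$,
$$\mathbb E\Phi_i\ge\Phi_0-CB\epsilon^2T/v^2.$$

**Step 4. From potential to reward.** Gaussian integration by parts gives
$$\mathbb E_Z\langle p(m_i+Z),Z\rangle=\operatorname{tr}(H_i\Sigma_i)=\frac{\mathbb E[s_i^2\mid\mathcal F_i]}{2\eta}.$$
By (3), each query of pair $i$ has expected reward at least $\mathbb E\Phi_i-\mathbb Es_i^2/(2\eta)-\eta\log K$. Since $\ell_i\ell_i^\top/\tau_i\preceq\mathbf 1_x\mathbf 1_x^\top+\mathbf 1_{x'}\mathbf 1_{x'}^\top$,
$$\sum_i\frac{s_i^2}v\le\sum_i\log\Big(1+\frac{s_i^2}{\tau_i}\Big)=\log\det\Big(I+k^{1/2}\sum_i\frac{\ell_i\ell_i^\top}{\tau_i}\,k^{1/2}\Big)\le2\gamma_T.$$
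Thus $\mathbb E\sum_tf(x_t)\ge T\Phi_0-\mathcal E$.

The first form of (3) gives $\Phi_0\ge\mathbb Ef(x^\circ)$. The second gives
$$\Phi_0\ge\mathbb E\max(\hat g+\delta)-\epsilon\ge\mathbb E\max f-2\epsilon.$$
This proves both inequalities. With the stated tuning, the condition on $T$ ensures that $v\ge8$ and that the three terms of $\mathcal E$ are at most $\alpha T$, $2\alpha T$ and $\alpha T$. ∎

### B.2 Proof of Theorem 3

**(a)** Let $g$ be $-\delta$ clipped to $[-\epsilon,\epsilon]$. Then $f(x)=0$ whenever $|\delta(x)|\le\epsilon$.

Run the algorithm on the zero function, with the same noise and internal randomness. Its queries are independent of $\theta$. The event $E$ that one of them has $|\delta(x)|>\epsilon$ therefore has probability at most $2T\exp(-d\epsilon^2/2)\le0.01$.

Outside $E$ the two runs coincide, and $R_T\ge T(\max\delta-\epsilon)$. We have $\mathbb E\max\delta=\sqrt{2/\pi}$ and $\mathbb E(\max\delta)^2\le1$. By Cauchy–Schwarz,
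$$\mathbb ER_T\ge T\big(\sqrt{2/\pi}-\sqrt{\Pr(E)}-\epsilon\big)\ge T/2.$$

**(b)** Let $n=4T$. There are unit vectors $z_1,\dots,z_n$ with $|z_i^\top z_j|\le\omega=\sqrt{8\log n/d}$ for $i\ne j$ (Lattimore et al., 2020, Lemma 3.1). Let $\Psi$ be the standard normal upper tail, and define $a\asymp\sqrt{\log d}$ by $n\Psi(a)=1/10$. Take $\mathcal D=\{0,z_1,\dots,z_n\}$, with $\hat g(0)=a$ and $\hat g(z_i)=0$.

Draw an independent $\zeta\sim\mathcal N(0,1)$, and set
$$\delta^i(x)=\delta(x)+\big(\zeta-\delta(z_i)\big)z_i^\top x.$$
Then $\delta^i$ has the law of $\delta$, and $(\delta^i,\zeta)$ is independent of $\delta(z_i)$. Define
$$E_i=\{a+1/a\le\delta(z_i)\le2a\},\qquad G_i=\{|\zeta|\le a,\ \max\delta^i\le a-1/a\}.$$
As $a\to\infty$, we have $\Psi(a\pm1/a)/\Psi(a)\to\exp(\mp1)$ and $\Psi(2a)/\Psi(a)\to0$. So for large $d$, $\Pr(E_i)\ge1/(30n)$ and $\Pr(G_i)\ge1/2$.

On $E_i\cap G_i$, we have $|\delta^i-\delta|\le3a\omega\le1/a$ away from $z_i$. Hence $\delta(z_j)\le a$ for $j\ne i$, and these $n$ events are disjoint. On $E_i\cap G_i$, set $e=\delta^i-\delta$ away from $z_i$ and $e(z_i)=0$. If none of them occurs, set $e=0$. Then $\|e\|_\infty\le3a\omega\le C\log d/\sqrt d$.

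On $E_i\cap G_i$, the algorithm behaves as on $\hat g+\delta^i$ until it queries $z_i$, and every other query costs at least $1/a$. Let $p_i$ be the probability that it queries $z_i$ when run on $\hat g+\delta^i$. All $\delta^i$ have the same law, so $\sum_ip_i\le T$. By independence,
$$\mathbb ER_T\ge\frac Ta\Pr(E_1)\sum_{i=1}^n\Big(\frac12-p_i\Big)\ge\frac T{120a}.\qquad∎$$

### B.3 Proof of Proposition 1

Let $\mathcal D=\{0,\dots,d\}$ and $\theta\sim\mathcal N(0,I_d)$. Set $\delta(i)=\theta_i$ for $i\ge1$ and $\delta(0)=\sum_i\theta_i/(10\sqrt d)$. Let $\hat g(0)=2\sqrt{\log d}$ and $\hat g(i)=0$ otherwise, and let $g=\hat g-\epsilon$.

Let $\mu_t$ be the true posterior mean of $\delta$, which is a martingale. By Doob's and Markov's inequalities and Gaussian tail bounds, for large $d$ the following hold together with probability at least $0.9$:
$$\sup_t|\mu_t(0)|\le1,\qquad\sup_t|\mu_t(1)|\le10,\qquad\sum_{i\ge1}\sup_t|\mu_t(i)|\le100d,$$
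$$\delta(0)\ge-1,\qquad\max_i\theta_i\le1.5\sqrt{\log d}.$$
On this event every point other than 0 has regret at least 1. It remains to show that 0 is never queried.

Suppose 0 has not yet been queried, and point $i$ has been queried $n_i$ times. Then
$$\hat\delta(i)=\frac{(n_i+1)\mu_t(i)-n_i\epsilon}{n_i+1+\epsilon^2}\le\mu_t(i)+\epsilon^2|\mu_t(i)|-\frac\epsilon3\mathbf 1\{n_i\ge1\}.$$
Summing over $i$, and using $10\epsilon^2\sqrt d\le1$ for large $d$, the index (2) at 0 is at most
$$2\sqrt{\log d}+2+\frac{\sqrt{\beta_t}}5-\frac\epsilon{30\sqrt d}\,\#\{i:n_i\ge1\}.$$
Since $\beta_t\ge8\log d$, this is less than $\sqrt{\beta_t}$, and hence less than the index of any unqueried point $i\ge1$. Once all such points have been queried, it is less than $-11$, provided the constant in $\epsilon$ is large enough. The index at point 1 is at least $-11$. In neither case is 0 selected. ∎
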